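# A Short Proof of Near-Optimality for Sample-Based Execution of Demand-Response Contracts

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Goyal, Iyengar and Qiu gave a sample average dynamic program for executing $S_1$ demand-response contracts over $T$ periods, with the aim of minimizing expected peak load plus execution cost. Their main theorem states that $O(T^2\log(TS_1)/\epsilon^2)$ samples yield a $(1+O(\epsilon))$-approximate policy with high probability, under assumptions on peak demand and contract volume. We give a short proof for independent demands with finite means. It uses one value function, one monotonicity property and the Dvoretzky–Kiefer–Wolfowitz inequality. If the state grid is not truncated, the tail probability $\eta$ in the original statement drops out. One rounding step needs a correction. As printed, it is covered when the rounding error summed over all contracts is $O(\epsilon)$ times the scale of peak demand, and an example shows that the theorem can fail otherwise. Rounding each period's load reduction as a whole removes this condition.

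## I. INTRODUCTION

A utility that holds demand-response contracts may curtail its customers' load a limited number of times. A contract spent today is unavailable when demand peaks later, so the execution of contracts is a stochastic control problem. Baldick, Kolos and Tompaidis [1] study it using models of demand and price. Goyal, Iyengar and Qiu [4] work from demand samples instead, and solve a dynamic program (DP) in which the peak load is discretized and expectations are replaced by sample averages.

In this paper we reprove the main result of [4], the sample complexity bound stated there as Theorem 2. The original argument involves four value functions: the optimal one, a discretized one, a sampled one, and the true cost of the computed policy. Three lemmas compare them, and a union bound runs over all states. The proofs of those lemmas are deferred to a full version, which we have not seen. We know of no other proof of the theorem.

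The stability of dynamic programs under a change of distribution has a large literature. Müller [9] bounds the change in optimal value by probability metrics. Zhou, Song and Yüksel [10] bound the loss of a policy learned from samples, for bounded costs and Lipschitz models. Halman [5] gives approximation schemes for sample-based programs with monotone or convex costs. Closest to our approach, Han, Fan, Zhang and Zhou [6] bound the policy loss in inventory control with bounded demand by the uniform error of the empirical distribution functions, and then apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3], [8].

Two of our ingredients are standard. The telescoping of one-period errors is the idea behind the simulation lemma of Kearns and Singh [7]. The use of the Kolmogorov distance to control averages of monotone functions is classical; see Besbes, Ma and Mouchtaki [2] for data-driven decisions. The step specific to this problem is Lemma 1.

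### A. Contribution

1) We prove the sample complexity bound by running the computed policy and an arbitrary competitor on the same demands. Their peak loads never differ by more than the total contract volume, so their sampling errors nearly cancel. What remains is the error in averaging a monotone function of one variable. The proof needs no auxiliary dynamic program, no Lipschitz estimate, no union bound over states, and no separate treatment of large demands.

2) We determine what the theorem requires of the discretization. The rounding printed in [4] is covered when its accumulated error is small, and can fail otherwise (Proposition 1). A one-line change works for every contract size. We also give the guarantee when the grid is truncated (Corollary 1), which is where $\eta$ enters.

### B. Model, Notation and Assumptions

The demands $X_1,\dots,X_T$ are independent and have finite means. They need not be identically distributed, as they are in [4]. We use the following notation.

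- $S_t$ is the number of contracts left at the start of period $t$, with $S_1\ge1$.
- $\delta>0$ is the load reduction per contract.
- $n_t\in\{0,\dots,S_t\}$ is the number executed in period $t$, so $S_{t+1}=S_t-n_t$.
- $g_t(n_t)\ge0$ is the execution cost.
- $Y_t$ is the peak load before period $t$, so $Y_1=0$ and $Y_{t+1}=\max\{Y_t,\,X_t-n_t\delta\}$.

A policy $\pi$ chooses $n_t$ from the demands before period $t$. Its cost and the optimal cost are

$$J(\pi)=\mathbb E\Big[Y_{T+1}+\sum_{t=1}^T g_t(n_t)\Big],\qquad \mathrm{OPT}=\inf_\pi J(\pi).$$

Let $X_{\max}=\max_t X_t$. The assumptions of [4] involve a known scale $M>0$ and constants $0<c_2<c_1<1$.

**Assumption 1.** (i) $\mathbb P(X_{\max}>M)<\eta$, and (ii) $\mathbb E X_{\max}\ge c_1M$.

**Assumption 2.** $S_1\delta\le c_2M$.

In [4], Assumption 2 is written as $S_1\le c_2M$, which measures load in units of one contract. The inequality $c_2<c_1$ appears in the proof given there.

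## II. APPROXIMATE DYNAMIC PROGRAM FOR THE PEAK LOAD

### A. Sample Average Approximation

For each period $t$ we have at least $N$ independent samples of $X_t$, independent of the demands that the policy will face. Periods with the same distribution may share samples. Let $F_t$ and $\hat F_t$ be the true and empirical distribution functions, and let $\hat{\mathbb E}_t$ denote the average over $x\sim\hat F_t$.

Fix $0<\epsilon\le1$ and put $K=\epsilon M/T$. Write $\lfloor\cdot\rfloor_K$ and $\lceil\cdot\rceil_K$ for rounding down and up to a multiple of $K$. (The rounded quantities of [4] are expressed here in units of load.) The DP represents the reduction $n\delta$ by a grid value $d_n\ge n\delta$, and the net load by

$$r(x,n)=\lfloor x\rfloor_K-d_n .$$

With $\rho_n=K+d_n-n\delta$, we have

$$x-n\delta-\rho_n\le r(x,n)\le x-n\delta. \tag{1}$$

Let $R$ be the largest value of $\rho_{n_1}+\dots+\rho_{n_T}$ subject to $n_1+\dots+n_T\le S_1$. Then $TK\le R$, and $\rho_n\le R$ for all $n\le S_1$. One proof covers both of the following rules.

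- **Rule P**, printed in [4]: $d_n=n\lceil\delta\rceil_K$. Here $R=\epsilon M+S_1(\lceil\delta\rceil_K-\delta)$.
- **Rule W**, which rounds the whole reduction: $d_n=\lceil n\delta\rceil_K$. Here $R\le2\epsilon M$.

The two rules coincide when $\delta$ is a multiple of $K$.

> **Algorithm 1** (Goyal, Iyengar and Qiu [4], with Rule P or Rule W). Set $\bar V_{T+1}=0$. For $t=T,\dots,1$, for $0\le s\le S_1$, and for levels $z\in\{0,K,2K,\dots\}$, compute
> $$\bar V_t(s,z)=\min_{0\le n\le s}\hat{\mathbb E}_t\big[(x-n\delta-z)_+ +g_t(n)+\bar V_{t+1}(s-n,z^+)\big], \tag{2}$$
> where $z^+=\max\{z,r(x,n)\}$. Return the policy $\bar\pi$ that, in period $t$, executes a minimizer of (2) at $(s,z)=(S_t,\lceil Y_t\rceil_K)$.

Once $z$ exceeds every sample, (2) no longer depends on $z$, so the table is finite. If no sample exceeds $M$, the $O(T/\epsilon)$ levels used in [4] suffice. Section III treats the variant that always cuts the grid off at $M$.

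### B. Analysis of the Algorithm

**Theorem 1.** *Let the demands be independent with finite means, and let $N\ge T^2\ln(2T^2S_1)/(2\epsilon^2)$. With probability at least $1-1/(TS_1)$ over the samples,*

$$J(\bar\pi)\le \mathrm{OPT}+15R+6\epsilon S_1\delta. \tag{3}$$

*Under Assumptions 1(ii) and 2, this gives $J(\bar\pi)\le(1+O(\epsilon))\,\mathrm{OPT}$ whenever $R=O(\epsilon M)$. That condition always holds for Rule W, where the ratio is at most $1+36\epsilon/(c_1-c_2)$. It holds for Rule P when $S_1(\lceil\delta\rceil_K-\delta)=O(\epsilon M)$, for instance when $S_1=O(T)$.*

The samples are held fixed until the proof of the theorem. Put

$$D=\max_t\sup_x|F_t(x)-\hat F_t(x)|,\qquad L=S_1\delta+2R .$$

We call the first term in (2) the *charge*. By (1), it is the rise in level plus a small *remainder*:

$$(x-n\delta-z)_+=(z^+-z)+(x-n\delta-z^+)_+,\qquad 0\le(x-n\delta-z^+)_+\le\rho_n. \tag{4}$$

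For a triple $(s,z,n)$, drop the remainder from (2) and define

$$h_t(x)=z^+-z+g_t(n)+\bar V_{t+1}(s-n,z^+),\qquad e_t(s,z,n)=\mathbb E\,h_t(X_t)-\hat{\mathbb E}_t h_t .$$

Thus $e_t$ is the sampling error of one period. We first show that it is almost the same for any two nearby levels, whatever the decisions.

**Lemma 1.** *If $|z-z'|\le L$, then $|e_t(s,z,n)-e_t(s',z',n')|\le6LD$.*

*Proof:* Let $\xi_{t+1},\dots,\xi_T$ be independent with distributions $\hat F_{t+1},\dots,\hat F_T$, and put

$$m_0=\max\{\min(z,z'),\ \xi_{t+1}-L,\dots,\xi_T-L\},\qquad \varphi(x)=\mathbb E_\xi\max\{\lfloor x\rfloor_K,m_0\}.$$

We claim that, for either triple, $h_t-\varphi$ is nonincreasing and its oscillation (supremum minus infimum) is at most $3L$. By symmetry it suffices to consider $(s,z,n)$.

By (2), $\bar V_{t+1}(s-n,z^+)$ is the least expected sum of charges and execution costs, over all policies that spend at most $s-n$ contracts against the demands $\xi$. This finite set of policies does not depend on $x$. Fix one such policy and one outcome of $\xi$. This fixes the executions $n_u$ for $u>t$. By (1),

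$$m=\max\{z,\ r(\xi_{t+1},n_{t+1}),\dots,r(\xi_T,n_T)\}\quad\text{satisfies}\quad m_0\le m\le m_0+L .$$

By (4), $z^+$ plus the later charges equals the final level $\max\{\lfloor x\rfloor_K-d_n,m\}$ plus the later remainders. Raising $x$ can only raise the later levels, so the sum of these remainders is nonincreasing in $x$. It lies in $[0,R]$. Next, the difference

$$\max\{\lfloor x\rfloor_K-d_n,\ m\}-\max\{\lfloor x\rfloor_K,\ m_0\}$$

equals $m-m_0$ while $\lfloor x\rfloor_K\le m_0$, and equals $\max\{-d_n,\,m-\lfloor x\rfloor_K\}$ afterwards. It is therefore nonincreasing, with values in $[-L,L]$. Adding the remainders gives a nonincreasing function of oscillation at most $2L+R\le3L$. Both properties are preserved when we add terms free of $x$, average over $\xi$, and minimize over policies. This proves the claim.

A nonincreasing function of oscillation at most $3L$ is a constant plus an integral, over an interval of length $3L$, of indicators of half-lines. The true and empirical probabilities of a half-line differ by at most $D$. Hence both errors lie within $3LD$ of the same number, $\mathbb E\varphi(X_t)-\hat{\mathbb E}_t\varphi$. ∎

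Next, we sum the one-period errors along two policies.

**Lemma 2.** *For every policy $\pi$, we have $J(\bar\pi)\le J(\pi)+3R+6TLD$.*

*Proof:* Run $\pi$ and $\bar\pi$ on the same demands, and mark the quantities of $\bar\pi$ with bars. Assign them the levels

$$Z_1=0,\quad Z_{t+1}=\max\{Z_t,\,r(X_t,n_t)\},\qquad\text{and}\qquad \bar Z_t=\lceil\bar Y_t\rceil_K .$$

Write $e_t=e_t(S_t,Z_t,n_t)$ and $\bar e_t=e_t(\bar S_t,\bar Z_t,\bar n_t)$. Both triples are determined before period $t$, and so are independent of $X_t$.

For $\pi$, (2) and (4) give $\bar V_t(S_t,Z_t)\le\hat{\mathbb E}_th_t+\rho_{n_t}$. Therefore

$$\mathbb E\,\bar V_t(S_t,Z_t)\le\mathbb E\big[Z_{t+1}-Z_t+g_t(n_t)+\bar V_{t+1}(S_{t+1},Z_{t+1})+\rho_{n_t}-e_t\big].$$

Summing over $t$ and using $Z_{T+1}\le Y_{T+1}$, we obtain

$$\bar V_1(S_1,0)\le J(\pi)+R-\sum_t\mathbb E\,e_t. \tag{5}$$

For $\bar\pi$, the decision attains the minimum in (2), so $\bar V_t(\bar S_t,\bar Z_t)\ge\hat{\mathbb E}_th_t$. By (1), the level $z^+=\max\{\bar Z_t,r(X_t,\bar n_t)\}$ lies between $\bar Y_{t+1}-\rho_{\bar n_t}$ and $\bar Z_{t+1}$. Also $\bar Z_t\le\bar Y_t+K$. Moreover, $\bar V_{t+1}$ is nonincreasing in the level, because raising the starting level can only lower each charge. Therefore

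$$\mathbb E\,\bar V_t(\bar S_t,\bar Z_t)\ge\mathbb E\big[\bar Y_{t+1}-\bar Y_t+g_t(\bar n_t)+\bar V_{t+1}(\bar S_{t+1},\bar Z_{t+1})-K-\rho_{\bar n_t}-\bar e_t\big].$$

Summing over $t$ and using $TK\le R$, we obtain

$$\bar V_1(S_1,0)\ge J(\bar\pi)-2R-\sum_t\mathbb E\,\bar e_t. \tag{6}$$

Finally, let $P=\max\{0,X_1,\dots,X_{t-1}\}$. Both $Z_t$ and $\bar Z_t$ lie in $[P-S_1\delta-R,\ P+K]$, an interval of length at most $L$. Lemma 1 gives $\bar e_t-e_t\le6LD$, and the result follows from (5) and (6). ∎

*Proof of Theorem 1:* The DKW inequality with Massart's constant [3], [8] states that the empirical distribution function $\hat F$ of $N$ independent samples from any distribution $F$ satisfies

$$\mathbb P\Big(\sup_x|\hat F(x)-F(x)|>u\Big)\le2e^{-2Nu^2}\qquad\text{for all }u>0.$$

Applying it in each period gives

$$\mathbb P(D>\epsilon/T)\le2Te^{-2N\epsilon^2/T^2}\le1/(TS_1).$$

When $D\le\epsilon/T$, Lemma 2 gives $J(\bar\pi)\le\mathrm{OPT}+3R+6\epsilon(S_1\delta+2R)$, which implies (3).

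No policy lowers the peak by more than $S_1\delta$. Assumptions 1(ii) and 2 therefore give

$$\mathrm{OPT}\ge\mathbb EX_{\max}-S_1\delta\ge(c_1-c_2)M .$$

The error term in (3) is at most $15R+6\epsilon M$, and hence at most $36\epsilon M$ for Rule W. Dividing by $\mathrm{OPT}$ proves the remaining claims. ∎

## III. ROUNDING AND TRUNCATION

This section is not needed for Theorem 1. It explains the two points at which our statement differs from that of [4].

### A. Rounding the Contract Size

The condition attached to Rule P cannot be dropped.

**Proposition 1.** *For arbitrarily small $\epsilon$, there is an instance satisfying Assumptions 1 and 2, with $c_1=3/4$, $c_2=1/2$ and any $\eta>0$, on which Rule P gives $J(\bar\pi)\ge\frac43(1-\epsilon)\,\mathrm{OPT}$ for every sample size.*

*Proof:* For an even integer $k\ge2$, take $T=2$, $\delta=1$, $g_t=0$, $\epsilon=1/k$, $M=2k^2$, $S_1=k^2$ and $X_1=X_2=M$. Splitting the contracts evenly gives $\mathrm{OPT}=3M/4$.

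Here $K=k$ and $d_n=nk$. Since $\bar V_2(s,z)=(M-s-z)_+$, the first decision minimizes

$$(M-n)+\big(M-(S_1-n)-(M-nk)_+\big)_+ .$$

This equals $M$ at $n=0$, and equals $3M/2$ for every $n\ge2k$. The algorithm therefore executes fewer than $2k=\epsilon M$ contracts in the first period, and its peak exceeds $(1-\epsilon)M$. ∎

### B. Truncating the Grid

The grid in [4] covers only $[0,M]$. To enforce this for unbounded demand, replace every sample and every observed demand by its minimum with $M$. Call the cost computed from these clipped demands the *clipped cost*. It equals the actual cost unless $X_{\max}>M$, which has probability less than $\eta$. We read the term $\eta$ in the failure probability of [4] as accounting for this event.

**Corollary 1.** *Suppose that the hypotheses of (3) and Assumption 1(i) hold, and let $\Delta=15R+6\epsilon S_1\delta$. With probability at least $1-1/(TS_1)$, the policy computed from clipped demands has expected clipped cost at most $\mathrm{OPT}+\Delta$, and expected actual cost at most $\mathrm{OPT}+\Delta+\eta S_1\delta$.*

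*Proof:* Apply the proof of (3) to the clipped demands. The competitor $\pi$ may still observe the unclipped past, since Lemma 2 only needs its state and decision to be independent of the current demand. Thus the expected clipped cost of $\bar\pi$ exceeds that of any $\pi$ by at most $\Delta$. Clipping never raises a cost, which proves the first bound.

For any sequence of executions, clipping lowers the peak by at most $(X_{\max}-M)_+$, and by at least $(X_{\max}-M)_+-S_1\delta\,\mathbf 1\{X_{\max}>M\}$. Using the first estimate for $\bar\pi$ and the second for $\pi$ proves the second bound. ∎

Under Assumptions 1 and 2, and with $R=O(\epsilon M)$, these two bounds are $(1+O(\epsilon))\,\mathrm{OPT}$ and $(1+O(\epsilon+\eta))\,\mathrm{OPT}$, respectively.

## REFERENCES

[1] Baldick, R., S. Kolos, S. Tompaidis, 2006, Interruptible electricity contracts from an electricity retailer's point of view: valuation and optimal interruption, *Operations Research* 54(4), 627–642.

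[2] Besbes, O., W. Ma, O. Mouchtaki, 2022, Beyond IID: data-driven decision-making in heterogeneous environments, arXiv:2206.09642.

[3] Dvoretzky, A., J. Kiefer, J. Wolfowitz, 1956, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Annals of Mathematical Statistics* 27(3), 642–669.

[4] Goyal, V., G. Iyengar, Z. Qiu, 2013, Near-optimal execution policies for demand-response contracts in electricity markets, *52nd IEEE Conference on Decision and Control*, Florence.

[5] Halman, N., 2020, Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs, *INFORMS Journal on Computing*, doi:10.1287/ijoc.2019.0926.

[6] Han, Y., X. Fan, J. Zhang, Z. Zhou, 2026, Towards optimal inventory control under censored demand: a biased sample-average approximation approach, arXiv:2609.39397.

[7] Kearns, M., S. Singh, 2002, Near-optimal reinforcement learning in polynomial time, *Machine Learning* 49, 209–232.

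[8] Massart, P., 1990, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* 18(3), 1269–1283.

[9] Müller, A., 1997, How does the value function of a Markov decision process depend on the transition probabilities?, *Mathematics of Operations Research* 22(4), 872–885.

[10] Zhou, Y., Y. Song, S. Yüksel, 2024, Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs, arXiv:2410.14116.
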